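# A SHORT PROOF OF THE BURKE–FERRIS THEOREM ON WEAK SHARP MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Burke and Ferris on first-order conditions for weak sharp minima in $\mathbf R^n$. It covers the necessary conditions for lower semicontinuous functions, some of which require a regular solution set, and the equivalence of six conditions for a closed proper convex function and its nonempty set of minimizers. The modulus is preserved and the norm is arbitrary, provided nearest points are taken in that norm. Only separation and compactness are used, with no calculus of distance functions or conjugates. For the Euclidean norm, the constrained characterization is then derived under the basic constraint qualification. One auxiliary equivalence in the original statement of that result is shown to require a closure.

**Key words.** weak sharp minima, normal cones, subdifferentials, finite termination

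**AMS subject classifications.** 90C25, 90C30, 49J52

## 1. Introduction.

Let $f\colon\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be finite on a nonempty set $\bar S\subset S\subset \mathbf R^n$. The set $\bar S$ is a set of *weak sharp minima* for $f$ over $S$, with modulus $\alpha>0$, if

$$f(y)\ge f(x)+\alpha\operatorname{dist}(y\mid\bar S)\qquad\text{for all } y\in S,\ x\in\bar S. \tag{1}$$

The central result of Burke and Ferris [2, Thm. 2.2] compares (1), for $S=\mathbf R^n$, with five first-order conditions. Our purpose is to prove it from first principles as briefly as we can.

The original proof imports three results on distance functions, namely [3, Thms. 1 and 4] and [4, Thm. 3.1]. It also needs a lemma that moves subgradients from one minimizer to another. The convex assertions were later carried to infinite dimensions by Burke and Deng [1] and Zălinescu [11, §3.10], and were rederived through conjugate functions by Zhou and Wang [13]. Nonconvex necessary conditions are obtained in [7], [9] from generalized derivatives of the distance function.

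The proof below never differentiates or conjugates the distance function. With the six conditions numbered as in [2], it consists of one cycle and one side equivalence,

$$1\Longrightarrow2\Longrightarrow4\Longrightarrow5\Longrightarrow6\Longrightarrow1,\qquad 3\Longleftrightarrow4 ,$$

each arrow taking a few lines. The main saving is the step $5\Rightarrow6$. A subgradient attached to *any* minimizer already bounds the slope of $f$ at the *nearest* one, so there is no need to move it. This step replaces the auxiliary lemma of [2] and its three implications $5\Rightarrow4$, $5\Rightarrow1$, and $1\Rightarrow6$.

The gain is one of economy, and the ingredients are classical. Lemma 2.1 is minimum norm duality [8, Chap. 5]; the same separation is applied to a unique sharp minimizer in [5]. Lemmas 2.2 and 3.2 are standard projection and penalty arguments, in the manner of [10, Chap. 6]. The step $1\Rightarrow2$ contains the half of [3, Thm. 4] that is needed. The step $5\Rightarrow6$ adapts the computation used for $5\Rightarrow1$ in [2], and $6\Rightarrow1$ is taken from there.

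The theorem is proved in §2. Section 3 derives the constrained result [2, Thm. 2.6], with a correction to its part (a). Section 4 records the known short argument for finite termination in smooth convex problems.

Our notation follows [2]. Distances are measured in a norm $\|\cdot\|$ with unit ball $\mathbf B$ and dual unit ball $\mathbf B^\circ$. The Euclidean norm is $\|\cdot\|_2$, and $P(y\mid A)$ is the set of Euclidean nearest points to $y$ in a closed set $A$. The polar of a cone $K$ is $K^\circ:=\{v:\langle v,d\rangle\le0\ \forall d\in K\}$.

A *proximal normal* to $A$ at $p$ is a vector $\lambda(y-p)$ with $\lambda\ge0$ and $p\in P(y\mid A)$. For $x\in A$, the *normal cone* $N(x\mid A)$ is the closed convex hull of all limits of proximal normals at points $p_k\to x$. If $A$ is not closed, its closure is used here. The *tangent* and *contingent* cones are

$$T(x\mid A):=N(x\mid A)^\circ,\qquad K(x\mid A):=\{d:\exists\,t_k\downarrow0,\ d_k\to d,\ x+t_kd_k\in A\},$$

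and $A$ is *regular* at $x$ when they agree. For $f$ lower semicontinuous and finite at $x$, put

$$\partial f(x):=\{v:(v,-1)\in N((x,f(x))\mid\operatorname{epi}f)\},$$

$$\partial^\infty f(x):=\{v:(v,0)\in N((x,f(x))\mid\operatorname{epi}f)\},$$

$$f^\circ(x;d):=\sup_{v\in\partial f(x)}\langle v,d\rangle,\qquad f^-(x;d):=\liminf_{u\to d,\ t\downarrow0}\frac{f(x+tu)-f(x)}t .$$

The ordinary one-sided directional derivative is $f'(x;d)$.

We take for granted the separation theorem and two of its consequences: $K^{\circ\circ}=K$ for a closed convex cone, and inclusions between closed convex sets can be tested by support functions. We also use the facts that convex sets are regular and that, for convex data, $N$ and $\partial f$ have their usual meaning in convex analysis.

## 2. First-order characterizations.

Two elementary observations are needed.

**LEMMA 2.1.** *Let $C\subset\mathbf R^n$ be nonempty and convex, and let $y\in\mathbf R^n$. There is a $v\in\mathbf B^\circ$ such that*

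$$\langle v,y-z\rangle\ge\operatorname{dist}(y\mid C)\qquad\text{for all }z\in C.$$

*This $v$ belongs to $N(p\mid C)$ for every $p\in C$ with $\|y-p\|=\operatorname{dist}(y\mid C)$.*

*Proof.* Set $r:=\operatorname{dist}(y\mid C)$. If $r=0$, take $v=0$. Otherwise, separate $y-C$ from the open ball $\{u:\|u\|<r\}$ by a vector $v$ of dual norm one. Finally, $\langle v,z-p\rangle=\langle v,y-p\rangle-\langle v,y-z\rangle\le r-r=0$ for all $z\in C$. □

**LEMMA 2.2.** *Let $A$ be closed, $x\in A$, and $w\in K(x\mid A)^\circ$. If $p_t\in P(x+tw\mid A)$, then $e_t:=(p_t-x)/t\to0$ as $t\downarrow0$. In particular, $w\in N(x\mid A)$.*

*Proof.* Since $x\in A$, we have $\|w-e_t\|_2\le\|w\|_2$. So $e_t$ is bounded, and each cluster point $e$ lies in $K(x\mid A)$ and satisfies $\|e\|_2^2\le2\langle w,e\rangle\le0$. Hence $e_t\to0$, and $w$ is the limit of the proximal normals $w-e_t$ at the points $p_t\to x$. □

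We can now state and prove the main theorem.

**THEOREM 2.3** (Burke and Ferris [2, Thm. 2.2]). *Let $f\colon\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous and finite on the nonempty set $\bar S$, and let $\alpha>0$. Statements 2–4 below refer to a point $x\in\bar S$.*

1. *$\bar S$ is a set of weak sharp minima for $f$ over $\mathbf R^n$ with modulus $\alpha$.*
2. *$f^-(x;d)\ge\alpha\operatorname{dist}(d\mid K(x\mid\bar S))$ for all $d$.*
3. *$f^\circ(x;d)\ge\alpha\operatorname{dist}(d\mid T(x\mid\bar S))$ for all $d$.*
4. *$\alpha\mathbf B^\circ\cap N(x\mid\bar S)\subset\partial f(x)$.*
5. *$\alpha\mathbf B^\circ\cap\bigcup_{u\in\bar S}N(u\mid\bar S)\subset\bigcup_{u\in\bar S}\partial f(u)$.*
6. *$f'(p;y-p)\ge\alpha\operatorname{dist}(y\mid\bar S)$ whenever $y\in\mathbf R^n$, $p\in\bar S$, and $\|y-p\|=\operatorname{dist}(y\mid\bar S)$.*

(a) *At every $x\in\bar S$, statement 1 implies 2, and statements 3 and 4 are equivalent. If $\bar S$ is regular at $x$, then 2 implies 3.*

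(b) *Suppose that $f$ is convex, $\bar S$ is closed and convex, and $f$ is constant on $\bar S$, as is the case when $\bar S=\arg\min f$. Then all six statements are equivalent, with 2–4 required at every $x\in\bar S$.*

*Proof.* (a) Write $K$, $T$, and $N$ for the three cones of $\bar S$ at $x$. If $v\in\alpha\mathbf B^\circ\cap N$, then $\langle v,d\rangle\le\langle v,d-z\rangle\le\alpha\|d-z\|$ for all $z\in T$. Thus

$$\langle v,d\rangle\le\alpha\operatorname{dist}(d\mid T)\qquad\text{for all } v\in\alpha\mathbf B^\circ\cap N,\ d\in\mathbf R^n. \tag{2}$$

[1 ⟹ 2]. Let $r$ be any real number with $f^-(x;d)<\alpha r$. There are $t_k\downarrow0$ and $d_k\to d$ with

$$\alpha\operatorname{dist}(x+t_kd_k\mid\bar S)\le f(x+t_kd_k)-f(x)<\alpha rt_k .$$

Hence there are points $x+t_ke_k\in\bar S$ with $\|d_k-e_k\|<r$. A cluster point of $\{e_k\}$ lies in $K$ and within distance $r$ of $d$. So $\operatorname{dist}(d\mid K)\le r$.

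[2 ⟹ 4, when $K=T$]. Let $v\in\alpha\mathbf B^\circ\cap N$. By the definition of $f^-$, statement 2, and (2), every $(d,\lambda)\in K((x,f(x))\mid\operatorname{epi}f)$ satisfies $\lambda\ge f^-(x;d)\ge\langle v,d\rangle$. Thus $(v,-1)$ is polar to this cone, and Lemma 2.2 gives $v\in\partial f(x)$.

[3 ⟹ 4]. By (2), each $v\in\alpha\mathbf B^\circ\cap N$ satisfies $\langle v,\cdot\rangle\le f^\circ(x;\cdot)$. It therefore belongs to the closed convex set $\partial f(x)$.

[4 ⟹ 3]. Take $v$ from Lemma 2.1 with $C=T$ and $y=d$. Then $\langle v,\cdot\rangle$ is bounded above on the cone $T$, so $v\in T^\circ=N$ and $\alpha v\in\partial f(x)$. Choosing $z=0$ in the lemma gives $f^\circ(x;d)\ge\alpha\langle v,d\rangle\ge\alpha\operatorname{dist}(d\mid T)$.

(b) Convex sets are regular, so by (a) it suffices to prove $4\Rightarrow5\Rightarrow6\Rightarrow1$.

[4 ⟹ 5]. Take the union over $x\in\bar S$.

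[5 ⟹ 6]. Take $v$ from Lemma 2.1 with $C=\bar S$. Since $v\in\mathbf B^\circ\cap N(p\mid\bar S)$, we have $\alpha v\in\partial f(u)$ for some $u\in\bar S$. Moreover, $f(u)=f(p)$ and $\langle v,p-u\rangle\ge0$. For $t>0$, the subgradient inequality at $u$ therefore gives

$$f(p+t(y-p))-f(p)\ \ge\ \alpha\langle v,p-u\rangle+t\alpha\langle v,y-p\rangle\ \ge\ t\alpha\operatorname{dist}(y\mid\bar S).$$

Divide by $t$ and let $t\downarrow0$.

[6 ⟹ 1]. Given $y$, choose a nearest point $p\in\bar S$. For every $x\in\bar S$, convexity yields

$$f(y)-f(x)=f(y)-f(p)\ge f'(p;y-p)\ge\alpha\operatorname{dist}(y\mid\bar S).\qquad\square$$

*Remarks.* Two conventions left implicit in [2, Thm. 2.2] have been spelled out above. Neither can be dropped.

1. The constancy of $f$ on $\bar S$ enters [2] through its Lemma 2.1, where $\bar S=\arg\min f$. Without it, $f=|\cdot|$, $\bar S=[-1,1]$, and $\alpha=1$ satisfy 5 and 6 but not 1.

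2. For the Euclidean norm, the point $p$ in statement 6 is $P(y\mid\bar S)$, exactly as in [2]. For other norms it must be a nearest point in the norm being used. To see this, take the 1-norm on $\mathbf R^2$, let $\bar S$ be the segment joining $\pm(1,2)$, and put $f=\operatorname{dist}(\cdot\mid\bar S)$. Statement 1 holds with $\alpha=1$. The Euclidean projection of $y=(8,-4)$ is $0$, but $f'(0;y)=10<11=\operatorname{dist}(y\mid\bar S)$.

## 3. The constrained case.

From now on the norm is Euclidean. For closed sets $\bar S\subset S$ and $x\in\bar S$, let

$$D(x):=T(x\mid S)\cap N(x\mid\bar S).$$

The conditions studied in [2, Thm. 2.6] are

$$\alpha\mathbf B\subset\partial f(x)+D(x)^\circ \tag{3}$$

and

$$f^\circ(x;z)\ge\alpha\|z\|\qquad\text{for all }z\in D(x). \tag{4}$$

**DEFINITION 3.1.** The *basic constraint qualification* (BCQ) holds at $x$ if $\partial^\infty f(x)\cap(-N(x\mid S))=\{0\}$.

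The only additional tool is an intersection rule, which we prove for completeness.

**LEMMA 3.2.** *Let $A,C\subset\mathbf R^m$ be closed, let $x\in A\cap C$, and suppose that $N(x\mid A)\cap(-N(x\mid C))=\{0\}$. Then*

$$K(x\mid A\cap C)^\circ\subset N(x\mid A)+N(x\mid C).$$

*Proof.* Let $w\in K(x\mid A\cap C)^\circ$, fix $t>0$, and put $y:=x+tw$. For $k\ge1$, minimize

$$\|y-a\|^2+k\|a-c\|^2\qquad\text{over }(a,c)\in A\times C.$$

The minimum is attained and is at most $\operatorname{dist}(y\mid A\cap C)^2$. As $k\to\infty$, the minimizers therefore have a cluster point $(p_t,p_t)$ with $p_t\in P(y\mid A\cap C)$. Choose $k=k(t)$ and a minimizer $(a_t,c_t)$ within $t^2$ of this point. By Lemma 2.2, $(a_t-x)/t\to0$ and $c_t\to x$ as $t\downarrow0$.

Minimality in each variable gives $a_t\in P((y+kc_t)/(1+k)\mid A)$ and $c_t\in P(a_t\mid C)$. Hence

$$u_t:=\frac{y-a_t+k(c_t-a_t)}t\qquad\text{and}\qquad v_t:=\frac{k(a_t-c_t)}t$$

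are proximal normals to $A$ at $a_t$ and to $C$ at $c_t$, respectively. Their sum $(y-a_t)/t$ tends to $w$.

If $\|v_t\|\to\infty$ along a sequence $t\downarrow0$, then dividing by $\|v_t\|$ and passing to a subsequence produces a unit vector in $N(x\mid A)\cap(-N(x\mid C))$, which is excluded. So $(u_t,v_t)$ has a cluster point $(u,v)\in N(x\mid A)\times N(x\mid C)$, and $u+v=w$. □

**THEOREM 3.3.** *Let $\bar S\subset S$ be nonempty closed sets, let $f$ be lower semicontinuous and finite on $\bar S$, and let $\alpha>0$.*

(a) *At any $x\in\bar S$, condition (4) is equivalent to $\alpha\mathbf B\subset\operatorname{cl}(\partial f(x)+D(x)^\circ)$. Thus (3) implies (4). The converse holds if the sum is closed, for instance if $\partial f(x)$ is compact.*

(b) *If (1) holds, then (3) holds at every $x\in\bar S$ at which $\bar S$ is regular and the BCQ is satisfied.*

(c) *Suppose that $f$, $S$, and $\bar S$ are convex and that $f$ is constant on $\bar S$. If (4) holds on $\bar S$, then (1) holds. If the BCQ is also satisfied on $\bar S$, then (1), (3) on $\bar S$, and (4) on $\bar S$ are equivalent.*

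*Proof.* (a) Both conditions fail if $\partial f(x)$ is empty. Otherwise, the support function of $\partial f(x)+D(x)^\circ$ equals $f^\circ(x;\cdot)$ on $D(x)$ and $+\infty$ elsewhere. Compare it with $\alpha\|\cdot\|$, the support function of $\alpha\mathbf B$.

(b) Let $w\in\alpha\mathbf B$ and $v:=P(w\mid N(x\mid\bar S))$. Then $\|v\|\le\alpha$ and $w-v\in N(x\mid\bar S)^\circ\subset D(x)^\circ$.

Let $h$ equal $f$ on $S$ and $+\infty$ elsewhere. Statement 1 of Theorem 2.3 holds for $h$. The steps $1\Rightarrow2$ and $2\Rightarrow4$ of its proof show that $(v,-1)$ is polar to the contingent cone of

$$\operatorname{epi}h=\operatorname{epi}f\cap(S\times\mathbf R)$$

at $(x,f(x))$. The normal cone to $S\times\mathbf R$ there is $N(x\mid S)\times\{0\}$, so the BCQ is the hypothesis of Lemma 3.2. That lemma gives $v\in\partial f(x)+N(x\mid S)$. Since $N(x\mid S)\subset D(x)^\circ$, we obtain $w\in\partial f(x)+D(x)^\circ$.

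(c) Let $y\in S$ and $p:=P(y\mid\bar S)$. Then $y-p\in D(p)$, so the subgradient inequality and (4) give

$$f(y)-f(p)\ge f^\circ(p;y-p)\ge\alpha\|y-p\|.$$

This is (1). The last assertion now follows from (a) and (b). □

Part (b) dispenses with the regularity of $f$ and $S$ assumed in [2]. Part (a) is stated in [2] without the closure, and in that form it is false.

*Example* 3.4. Let $f$ be the support function of $G:=\{(a,b)\in\mathbf R^2:b\le1-e^a\}$, and take $S:=\{0\}\times[0,\infty)$, $\bar S:=\{0\}$, and $\alpha:=1$. Then $\partial f(0)=G$, $D(0)=S$, and $f(0,s)=s$ for $s\ge0$. So (1) and (4) hold. However, $\partial f(0)+D(0)^\circ=\{(a,b):b<1\}$ does not contain $(0,1)$, and (3) fails.

## 4. Finite termination.

The termination criterion [2, Thm. 4.7] needs only the definition (1). This is not new. The estimate below is of the kind used by Ferris [6] for the proximal point method, and the criterion is known under weaker assumptions than those of [2]; see [12], [13].

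**THEOREM 4.1.** *Let $f\colon\mathbf R^n\to\mathbf R$ be convex and differentiable, and let $S$ be closed and convex. Suppose that $\bar S=\arg\min_Sf$ is nonempty and satisfies (1). For $x\in S$, put $g(x):=P(-\nabla f(x)\mid T(x\mid S))$. Then $g=0$ on $\bar S$ and $\|g\|\ge\alpha$ on $S\setminus\bar S$. Consequently, a sequence $\{x^k\}\subset S$ lies in $\bar S$ for all large $k$ if and only if $g(x^k)\to0$.*

*Proof.* If $x\in\bar S$, then $-\nabla f(x)\in N(x\mid S)$, so $g(x)=0$. If $x\in S\setminus\bar S$, let $p:=P(x\mid\bar S)\ne x$. Since $-\nabla f(x)-g(x)\in N(x\mid S)$,

$$\alpha\|x-p\|\le f(x)-f(p)\le\langle-\nabla f(x),p-x\rangle\le\langle g(x),p-x\rangle\le\|g(x)\|\,\|x-p\|.\qquad\square$$
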